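# The Tradeoff Between Dimension and Smoothness in Eliciting Orderable Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete decision can be calibrated indirectly, by predicting a Lipschitz property $\Gamma$ of the label distribution and linking the prediction to a decision. Finocchiaro, Ganson and Khurana show that a scalar $\Gamma$ suffices for strongly orderable targets. We ask how much smoother $\Gamma$ can be if it has more coordinates than it needs. To rule out rescaling, we require the prediction error to bound the regret of the linked decision.

For orderable losses whose decision boundaries have gap $\delta$, the best worst-case Lipschitz constant in dimension $d$ is $\delta^{-1/\lceil d/2\rceil}$, up to factors polynomial in $d$ and $\log(1/\delta)$. A second coordinate therefore does not improve the exponent, while a third halves it. The same law holds for all orderable losses, including the median, when $\delta$ is replaced by a tolerated regret $\eta$.

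Our upper bound is an explicit elicitable property and is independent of the numbers of labels and decisions. Our lower bound holds even for properties that are not elicitable. The same exponent governs the minimax $\Gamma$-calibration error within a single bin.

## 1 Introduction

Calibration asks that a prediction be correct on average over the instances that receive it. With many classes this is expensive to demand of a full distribution, so one may instead predict a low-dimensional property $\Gamma$ and demand $\Gamma$-calibration [2, 3].

Finocchiaro, Ganson and Khurana [1] bring this approach to discrete decisions. For a strongly orderable target $\gamma$, they construct a scalar, Lipschitz, elicitable $\Gamma$ and a link $\psi$ from $\Gamma$ to $\gamma$. The Lipschitz constant is the factor lost in passing from distribution calibration to $\Gamma$-calibration. They suggest tuning their scalar constructions to reduce it, and warn that a very smooth $\Gamma$ can make calibration error look misleadingly small.

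The warning can be met by fixing units. We scale $\Gamma$ so that a prediction error of $\epsilon$ causes regret at most $\epsilon$. The Lipschitz constant then measures the conditioning of the representation, and we can ask:

> Once one coordinate is enough to recover a decision, how much smoothness does each further coordinate buy?

The answer is a staircase. Suppressing logarithmic factors, it begins as follows.

| Dimension $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Optimal Lipschitz constant | $\delta^{-1}$ | $\delta^{-1}$ | $\delta^{-1/2}$ | $\delta^{-1/2}$ | $\delta^{-1/3}$ | $\delta^{-1/3}$ |

In particular, no tuning of a scalar property can match three coordinates in the worst case. In our construction, one coordinate locates the best decision. Each further pair records where the expected loss reaches a given steepness, to the left and to the right. Lebesgue's covering theorem shows that every step of the staircase needs both members of a pair.

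Section 2 defines the problem, Section 3 gives the tradeoff, and Section 4 applies it to calibration. Deferred proofs are in Appendix A.

## 2 Background and related work

Labels lie in $[n]$ and reports in $[m]$. A loss $\ell$ is a list of vectors $\ell_1,\dots,\ell_m\in[0,1]^n$. The simplex $\Delta_n$ carries the $L_1$ norm, as does $\mathbb R^d$ unless stated otherwise.

For $v\in\mathbb R^n$, write $v(p)=\langle v,p\rangle$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate. We write $x_\pm=\max(\pm x,0)$, and $\chi(x)$ for $x$ clipped to $[0,1]$.

### 2.1 Properties, orderability, faithful links

The loss $\ell$ determines a discrete property and a regret:
$$\gamma(p)=\arg\min_r\ell_r(p),\qquad \operatorname{reg}(r,p)=\ell_r(p)-\min_{r'}\ell_{r'}(p).$$
As usual, we assume that each report is uniquely optimal somewhere. A property $\Gamma:\Delta_n\to\mathbb R^d$ is *elicitable* if, for some surrogate $L$ and all $p$, the point $\Gamma(p)$ is the unique minimizer of $\mathbb E_{Y\sim p}L(\cdot,Y)$.

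**Definition 1 (Orderability [1, 5]; gap).** The loss is *orderable* if its reports can be numbered so that each boundary $\partial_i=\{p:i,i+1\in\gamma(p)\}$ is a hyperplane section of $\Delta_n$ meeting its relative interior. It is *strongly orderable* if consecutive boundaries are also disjoint. Set
$$w_i=\|\ell_{i+1}-\ell_i\|_\infty,\qquad o_i=(\ell_{i+1}-\ell_i)/w_i,$$
so that $\partial_i=\{p:o_i(p)=0\}$. The loss has *gap at least $\delta$* if
$$|o_i(p)|+|o_k(p)|\ge\delta\qquad\text{for all }p\in\Delta_n\text{ and }i\ne k.$$

Here $|o_i(p)|$ is the distance from $p$ to the hyperplane $o_i^\perp\subset\mathbb R^n$. Between consecutive boundaries, the sum is the denominator in Algorithm 2 of [1], up to the normalization of the normals. By Lemma 2 below, the gap is positive exactly for strongly orderable losses.

**Definition 2 (Faithfulness).** A property $\Gamma:\Delta_n\to\mathbb R^d$ is *$\eta$-faithful* to $\ell$ through a link $\psi:\mathbb R^d\to[m]$ if
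$$\operatorname{reg}(\psi(u),p)\le\eta+\|u-\Gamma(p)\|\qquad\text{for all }u\in\mathbb R^d,\ p\in\Delta_n.$$
Let $K_d(\ell,\eta)$ be the infimum of the Lipschitz constants of elicitable $\eta$-faithful properties in $\mathbb R^d$.

A $0$-faithful property refines $\gamma$ exactly: $\psi(\Gamma(p))\in\gamma(p)$. If a $K$-Lipschitz property only guarantees regret $\eta+A\|u-\Gamma(p)\|$, rescaling makes it faithful and $AK$-Lipschitz. Thus $K_d$ is the best value of the scale-free product $AK$.

Elicitation complexity [4] and convex calibration dimension [7] concern the least feasible dimension. Orderable losses have scalar polyhedral surrogates [5] and scalar differentiable surrogates [6]. The closest work, [1], makes the elicited scalar Lipschitz in the strongly orderable case. These results do not bound $K_d$ from below or show that it improves with $d$.

Related tradeoffs occur elsewhere. Stable manifold widths [12] constrain encoders and decoders to be Lipschitz, with the aim of reconstructing the entire input. Bateni et al. [10] trade the number of linear scores of the features against the slope of the link. Linear sketches approximate a distribution function in a dimension that depends on the accuracy and on $n$ [11]. To our knowledge, no earlier work determines the exponent of $K_d$, even for the median.

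### 2.2 Calibration and decisions

Given a distribution $D$ of $(X,Y)$ and a predictor $g:\mathcal X\to\mathbb R^d$, the $\Gamma$-calibration error of [1] and the swap regret of the linked decisions are
$$\operatorname{Cal}_\Gamma(g)=\mathbb E\,\|g(X)-\Gamma(D_{Y\mid g(X)})\|,\qquad
\operatorname{Swap}(\psi\circ g)=\mathbb E\operatorname{reg}\big(\psi(g(X)),D_{Y\mid\psi(g(X))}\big).$$

For regular $d$-dimensional properties, multicalibration has sample complexity about $\epsilon^{-(d+2)}$, with the regularity parameters treated as constants [8, 9]. This favors small $d$. We study how one such parameter must deteriorate when $d$ is reduced for a fixed decision problem.

## 3 Characterizing the smoothest $d$-dimensional properties

**Theorem 1 (Dimension versus smoothness).** Let $d\ge1$ and $\delta,\eta\in[0,1]$, with $s=\max(\delta,\eta)>0$. Put
$$J=\lceil d/2\rceil,\qquad \underline K=\frac{s^{-1/J}}{5000\,d},\qquad \overline K=16\,d\,\big(4+2\ln(1/s)\big)^3\,s^{-1/J}.$$

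(a) Every orderable loss with gap at least $\delta$ satisfies $K_d(\ell,\eta)\le\overline K$.

(b) If $s\le200^{-J}$, there is an orderable loss with gap at least $\delta$, and with $d+2$ labels and reports, for which every $\eta$-faithful property in $\mathbb R^d$ has Lipschitz constant at least $\underline K$. This holds without elicitability and for every norm on $\mathbb R^d$.

It follows that dimension $\Theta(\log(1/s)/\log\log(1/s))$ is necessary and sufficient for a polylogarithmic Lipschitz constant in the worst case.

**Motivating example.** The loss $\ell^{\rm med}(r,y)=|r-y|/(n-1)$ elicits the median. It has $o_i(p)=2\Pr_p[Y\le i]-1$, and for $n\ge3$ its gap is zero.

A median softened at scale $\eta$ has Lipschitz constant of order $1/\eta$. It moves fastest when the distribution function stays near $1/2$, which is when errors cost little. A scalar does not reveal whether this is the case, so it must be weighted as though every error were costly.

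Now also report soft quantiles at levels about $1/2\pm\sqrt\eta$. Their Lipschitz constants are of order $\eta^{-1/2}$. Between them the expected loss has slope $O(\sqrt\eta)$, so the soft median needs only weight $\sqrt\eta$. All three weighted coordinates are then $O(\eta^{-1/2})$-Lipschitz.

### 3.1 Ladders from normals

For the median, $o_i(p)$ increases with $i$. In general this holds only after rescaling. The next lemma is the known monotonicity of orderable losses (cf. [5]), which we reprove for completeness.

**Lemma 2.** For an orderable loss there are $c_i>0$ with $c_io_i\le c_{i+1}o_{i+1}$. Consequently,
$$\operatorname{reg}(r,p)=\sum_{i<r}w_i\,o_i(p)_++\sum_{i\ge r}w_i\,o_i(p)_-,\tag{1}$$
and at most one of the two sums is nonzero.

We need a quantitative version, with room between consecutive normals and control of the rescaling.

**Definition 3 (Ladder).** For $0<\tau\le1\le\Lambda$, a *$(\tau,\Lambda)$-ladder* consists of $v_i\in[-2,2]^n$, $w_i\in(0,1]$ and $c_i>0$, for $i\in[M]$, such that
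$$c_i(v_i+\tau w_i)\le c_{i+1}(v_{i+1}-\tau w_{i+1}),\tag{2}$$
$$\sum_iw_i\le\Lambda,\qquad 1+\sum_{i<M}\Big(1-\frac{\min(c_i,c_{i+1})}{\max(c_i,c_{i+1})}\Big)\le\Lambda.\tag{3}$$
For $r\in[M+1]$, its regret $\rho(r,p)$ is the right side of (1) with $v_i$ in place of $o_i$.

**Proposition 3.** Let $\ell$ be orderable, $s\in(0,1]$ and $\Lambda=4+2\ln(1/s)$.

(a) If $\ell$ has gap at least $s$, its normals and weights form an $(s/2,\Lambda)$-ladder with $\rho=\operatorname{reg}$.

(b) Whatever the gap, some nonempty interval of reports carries an $(s/(4\Lambda^2),\Lambda)$-ladder with $\operatorname{reg}(r,p)\le s+\rho(r,p)$ for every $r$ in the interval. Each $v_i$ is a normal of $\ell$ plus a constant.

If the interval in (b) is a single report, a constant property is $s$-faithful. We therefore assume $M\ge1$.

### 3.2 Algorithm from ladders

Place the boundaries on a line. Put $t_i=w_1+\dots+w_i$, $t_0=0$ and $W=t_M$. Boundary $i$ occupies $(t_{i-1},t_i]$ and has midpoint $\bar t_i$. Let $i(z)$ be the index of the interval containing $z$. Reversing the indices and negating the $v_i$ gives another ladder, which we call the *mirror ladder*.

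> **Algorithm 1: a property in $\mathbb R^{2J-1}$ from a $(\tau,\Lambda)$-ladder**
>
> 1. **Scales.** Set $R=\tau^{-1/J}$ and $\mu_j=2\tau R^j$ for $0\le j\le J$.
> 2. **Center.** Set $\phi_i(p)=\chi\big(\frac12+\frac{v_i(p)}{2\tau w_i}\big)$ and $Z(p)=\sum_iw_i(1-\phi_i(p))$.
> 3. **Slopes.** With $\kappa_k=\min(1,c_k/c_{k+1})$, set
> $$h_i(p)=\max_{\phi\in[0,1]}\big[\phi\,v_i(p)+\tau w_i\phi(1-\phi)\big],\qquad H_i=h_i+\sum_{k<i}(1-\kappa_k)h_k.$$
> 4. **Crossings.** For $1\le j<J$, set $\theta_j(z)=\mu_j(1-\frac z{2W})$ and
> $$U_j^+(p)=\sup\{z\in(0,W]:H_{i(z)}(p)<\theta_j(z)\},\qquad\sup\emptyset=0.$$
> Let $U_j^-(p)$ be $W$ minus the corresponding crossing of the mirror ladder.
> 5. **Property.** Set $\Gamma=\big(4\mu_1Z,\ (4\mu_{j+1}U_j^+,\,4\mu_{j+1}U_j^-)_{1\le j<J}\big)$.
> 6. **Link.** For $u=(u_0,(u_j^+,u_j^-)_j)$, let $z(u)$ be the least minimizer on $[0,W]$ of
> $$B(z,u)=|4\mu_1z-u_0|+\sum_{j=1}^{J-1}\big[(4\mu_{j+1}z-u_j^+)_++(u_j^--4\mu_{j+1}z)_+\big].$$
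> Set $\psi(u)=1+\#\{i:\bar t_i<z(u)\}$.

Several ingredients are familiar. The function $h_i$ is a Moreau–Nesterov smoothing of a hinge [14]. Geometric scales are standard in coresets for the median objective [13]. Eliciting the crossings jointly with the center follows the method for eliciting a minimizer together with its Bayes risk [4, 15].

The envelope $H_i$ is what handles arbitrary orderable losses. It increases with $i$, so each crossing is unique. It is also a nonnegative combination of the $h_k$, so the crossings remain jointly elicitable with $Z$.

**Proposition 4.** The property of Algorithm 1 is elicited by a continuous loss. For all $u,p,q$,
$$\rho(\psi(u),p)\le\|u-\Gamma(p)\|,$$
$$\|\Gamma(p)-\Gamma(q)\|\le\big(4+16(J-1)\Lambda^2\big)\,\tau^{-1/J}\max_i|v_i(p)-v_i(q)|.\tag{4}$$

### 3.3 Lower bound from coverings

Let $J'=\lfloor d/2\rfloor$, and index both labels and reports by $-J',\dots,J+1$. For $-J'\le i\le J$, put
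$$x_{i,y}=\mathbb 1[y\le i]-\tfrac12+i\delta.$$
Define the *tilted median loss* by $\ell_{i+1}-\ell_i=x_i/(d+1)$, normalized so that $\min_r\ell_{r,y}=0$ for each $y$.

Suppose $J\delta<1/2$. Then $\|x_i\|_\infty\le1$, so the loss takes values in $[0,1]$. Report $y$ is uniquely optimal at the point mass on $y$. Since $x_{i+1}\ge x_i+\delta$, the loss is orderable with gap at least $\delta$.

**Proposition 5.** Suppose $0<s=\max(\delta,\eta)\le200^{-J}$. Let $\Gamma:\Delta_n\to\mathbb R^d$ be continuous and $\eta$-faithful to the tilted median loss, in any norm. Then there are distributions $q,q'$ with
$$\|\Gamma(q)-\Gamma(q')\|\ge\underline K\,\|q-q'\|_1.$$
They differ by moving mass $T\ge s$ between two labels, each of which has probability at least $3/16$ under both. For $\delta=0$, the same holds for $\ell^{\rm med}$ with any $n\ge d+2$.

*Proof of Theorem 1.* Part (b) follows from Proposition 5.

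For (a), use Proposition 3(a) if $s=\delta$ and Proposition 3(b) otherwise, and run Algorithm 1. If $d$ is even, append the coordinate $0$ and add $|u_d|$ to the surrogate. By Proposition 4, the result is elicitable and $\eta$-faithful.

The first factor in (4) equals $4$ when $J=1$, and is always at most $8d\Lambda^2$. In both cases of Proposition 3 we have $\tau^{-1/J}\le(4\Lambda^2)^{1/J}s^{-1/J}$. Treating $J=1$ and $J\ge2$ separately gives
$$\|\Gamma(p)-\Gamma(q)\|\le\overline K\max_i|o_i(p)-o_i(q)|\le\overline K\,\|p-q\|_1.\tag{5}$$
This proves (a). ∎

For the median the logarithms disappear, uniformly in the number of labels.

**Corollary 6 (The median).** If $d\le n-2$ and $0<\eta\le200^{-\lceil d/2\rceil}$, then
$$\frac{\eta^{-1/\lceil d/2\rceil}}{5000\,d}\le K_d(\ell^{\rm med},\eta)\le32\,d\,\eta^{-1/\lceil d/2\rceil}.$$
If $d\ge n-1$, then $K_d(\ell^{\rm med},0)\le1$.

*Proof.* The lower bound is Proposition 5. For the upper bound, take $\tau=\eta/4$, $c_i=1$, $w_i=1/(n-1)$ and $v_i=o_i+2\tau\bar t_i$. This is a $(\tau,1)$-ladder with $\operatorname{reg}\le\eta+\rho$, so Proposition 4 applies.

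For the last claim, use the mean $\Gamma(p)=(w_io_i(p))_i$, which is $1$-Lipschitz, and the link $\psi(u)\in\arg\min_r\sum_{i<r}u_i$. The loss difference of two reports is, up to sign, a sum of distinct coordinates of $\Gamma(p)$. Hence this link is $0$-faithful. ∎

Separated boundaries alone do not yield the tradeoff. The ordering is needed too.

**Proposition 7.** For every $d\ge1$ and $0<\delta\le1/8$, there is a loss with $d+2$ reports such that no three reports ever tie, the boundaries satisfy the gap inequality of Definition 1, and every $0$-faithful property in $\mathbb R^d$ has Lipschitz constant at least $1/(16\delta)$.

## 4 Application to $\Gamma$-calibration

### 4.1 From $\Gamma$-calibration to discrete decisions

Faithfulness is exactly the condition under which calibration error bounds swap regret.

**Proposition 8.** A property is $\eta$-faithful through a measurable link $\psi$ if and only if
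$$\operatorname{Swap}(\psi\circ g)\le\eta+\operatorname{Cal}_\Gamma(g)$$
for every data distribution and every predictor $g$.

*Proof.* Let $P=D_{Y\mid g(X)}$ and $r=\psi(g(X))$. Then $D_{Y\mid r}=\mathbb E[P\mid r]$. Regret is convex in the distribution, so Jensen's inequality and faithfulness give
$$\operatorname{Swap}(\psi\circ g)\le\mathbb E\operatorname{reg}(r,P)\le\eta+\mathbb E\|g(X)-\Gamma(P)\|.$$
For the converse, take a single feature value, $g=u$ and $Y\sim p$. ∎

By Markov's inequality, the linked decision is more than $t$ from optimal for its own conditional law with probability at most $(\eta+\operatorname{Cal}_\Gamma(g))/t$. The bound in [1, §4.2] concerns exact optimality, but assumes Lipschitz conditional laws and has an additive cell-diameter term. Measuring regret requires neither.

A $K$-Lipschitz property turns distribution calibration error $\epsilon$ into $\Gamma$-calibration error at most $K\epsilon$, and the least Lipschitz constant is the best possible factor [1, §4.1]. The proofs there apply in any dimension. Theorem 1 therefore gives the best product of constants along the route from distribution calibration, through $\Gamma$-calibration, to decisions.

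### 4.2 The statistical cost of low dimension

Consider one bin, modeled by a single feature value and $N$ independent labels from $p$. A prediction $\hat u$ has calibration error $\|\hat u-\Gamma(p)\|$. Let
$$\operatorname{Err}_N(\Gamma)=\inf_{\hat u}\sup_p\mathbb E\|\hat u-\Gamma(p)\|.$$

**Theorem 9 (Minimax calibration error in one bin).** Use the notation of Theorem 1.

(a) The property constructed for Theorem 1(a) has $\operatorname{Err}_N(\Gamma)\le\overline K\sqrt{2\ln(2m)/N}$.

(b) Every property satisfying the hypotheses of Proposition 5 has $\operatorname{Err}_N(\Gamma)\ge\underline K/(20\sqrt N)$ for all $N\ge s^{-2}$.

*Proof.* (a) Predict $\Gamma(\hat p)$, where $\hat p$ is the empirical distribution. By Hoeffding's lemma, each $o_i(\hat p)-o_i(p)$ is centered and subgaussian with variance proxy $1/N$. Their expected maximum absolute value is at most $\sqrt{2\ln(2m)/N}$. Now apply (5).

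(b) We use Le Cam's two-point method [17]. Set $t=1/(5\sqrt N)\le T$. Divide the segment from $q$ to $q'$ into $\lceil T/t\rceil$ equal pieces, each moving mass between $t/2$ and $t$. By the triangle inequality, the endpoints of some piece have property values at least $\underline Kt$ apart.

Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is at most $32t^2/3$. For $N$ samples it is therefore below $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$. The two risks of any estimator then sum to at least $\underline Kt/2$, so one is at least $\underline Kt/4$. ∎

Take $\eta=0$ and $\epsilon$ sufficiently small. In the worst case, reaching calibration error $\epsilon$ in one bin takes about $\delta^{-2/\lceil d/2\rceil}\epsilon^{-2}$ labels. This is $\delta^{-2}\epsilon^{-2}$ for the best faithful scalar, but only $\delta^{-1}\epsilon^{-2}$ in three dimensions.

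## 5 Discussion

We have determined, in every dimension, the worst-case exponent of the smoothest faithful property for orderable losses. Elicitability has no effect on this exponent. The least feasible dimension can be far from the best conditioned one.

**Future work.** Our general bounds differ by a factor $O(d^2\log^3(1/s))$, and we do not determine $K_d$ for each individual loss. Our surrogate is continuous but need not be convex, and we do not know whether convexity changes the exponent. Proposition 7 leaves open the tradeoff for branching decision structures with a bounded number of ends.

**Broader impacts.** Reporting calibration error in faithful units prevents a rescaled property from concealing poor decisions. Theorem 9 concerns a single bin, however. More coordinates usually create more bins [8, 9], and a practical choice of dimension must weigh both costs.

## A Omitted proofs

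We use two classical facts.

**Fact A (Separation).** Suppose $v$ has a positive coordinate, $v'$ has a negative coordinate, and $v(p)>0$ implies $v'(p)\ge0$ on $\Delta_n$. Then $cv\le v'$ for some $c>0$.

Indeed, $\max_p\min(v(p),-v'(p))\le0$. The minimax theorem gives $\lambda\in[0,1]$ with $\lambda v\le(1-\lambda)v'$, and the hypotheses exclude $\lambda=0$ and $\lambda=1$.

**Fact B (Lebesgue).** A continuous map from a $(d+1)$-dimensional box to $\mathbb R^d$ takes the same value at two points on opposite facets.

Otherwise, the images of each pair of opposite facets are a positive distance apart. Cover the image by finitely many sufficiently small closed sets, with no point in more than $d+1$ of them. Their preimages cover the box, and none meets two opposite facets. Lebesgue's covering theorem [16, Ch. IV] says that any such closed cover has a point in $d+2$ members, a contradiction.

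### A.1 Proof of Lemma 2

We first show that $o_i(p)>0$ implies $o_{i+1}(p)\ge0$. Choose $p^*$ with $\gamma(p^*)=\{i+1\}$, so that $o_i(p^*)<0<o_{i+1}(p^*)$.

Suppose the relatively open set $\{p:o_i(p)>0>o_{i+1}(p)\}$ is nonempty. Along the segment from $p^*$ to any $p$ in this set, each of $o_i,o_{i+1}$ vanishes once. Report $i+1$ is optimal at both zeros, so $o_i\le0\le o_{i+1}$ at both, and the zeros coincide. Thus
$$o_i(p)/o_i(p^*)=o_{i+1}(p)/o_{i+1}(p^*)$$
on an open set, and $o_{i+1}$ is a negative multiple of $o_i$. Then $\ell_i$ and $\ell_{i+2}$ lie on a common ray from $\ell_{i+1}$. One of them is never uniquely optimal, a contradiction.

Each $o_i$ takes both signs, so Fact A supplies the $c_i$ inductively. For every $p$, the increments $w_io_i(p)$ of the expected loss therefore have nondecreasing signs. Summing the increments between $r$ and an optimal report gives (1) and the final assertion. ∎

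### A.2 Proof of Proposition 3

**A length estimate.** Take any $c_i>0$ with $c_io_i$ nondecreasing. Put
$$P_i=\max_yc_io_{i,y},\qquad Q_i=\max_y(-c_io_{i,y}),\qquad a_i=w_i/c_i.$$
These numbers are positive, $P_i$ is nondecreasing, $Q_i$ is nonincreasing, and $c_i=\max(P_i,Q_i)$. At a label $y$ attaining $P_i$,
$$1\ge\ell_{m,y}-\ell_{i,y}=\sum_{k\ge i}a_kc_ko_{k,y}\ge P_i\sum_{k\ge i}a_k.$$
Together with the mirror argument, this gives
$$P_i\sum_{k\ge i}a_k\le1,\qquad Q_i\sum_{k\le i}a_k\le1.\tag{6}$$

Call $i$ *$\beta$-balanced* if $\beta\le P_i/Q_i\le1/\beta$. On an interval $I=[i_1,i_2]$ of balanced indices,
$$\ln(P_{i_2}/P_{i_1})+\ln(Q_{i_1}/Q_{i_2})\le2\ln(1/\beta).$$
Summation by parts and (6) give
$$\sum_{i\in I}P_ia_i\le1+\sum_{i_1<i\le i_2}\frac{P_i-P_{i-1}}{P_i}\le1+\ln\frac{P_{i_2}}{P_{i_1}}.$$
Similarly, $\sum_{i\in I}Q_ia_i\le1+\ln(Q_{i_1}/Q_{i_2})$. We also have $w_i\le(P_i+Q_i)a_i$ and
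$$|\ln(c_{i+1}/c_i)|\le\ln(P_{i+1}/P_i)+\ln(Q_i/Q_{i+1}).$$
Using $1-e^{-x}\le x$, we conclude that
$$\sum_{i\in I}w_i\le2+2\ln\frac1\beta,\qquad
\sum_{i,i+1\in I}\Big(1-\frac{\min(c_i,c_{i+1})}{\max(c_i,c_{i+1})}\Big)\le2\ln\frac1\beta.\tag{7}$$

**(a)** Let $\tau=s/2$. The gap gives $o_{i+1}\ge s$ on $\partial_i$ and $o_i\le-s$ on $\partial_{i+1}$. The convex set $\{p:o_i(p)>-\tau\}$ contains $\partial_i$ and misses $\partial_{i+1}$, so $o_{i+1}$ is positive on it.

In fact $o_{i+1}(p)\ge\tau$ on this set. If $o_i(p)\le0$, this is the gap inequality. If $o_i(p)>0$, a segment from $p$ to $\partial_{i+1}$ crosses $\partial_i$, where $o_{i+1}\ge s$. Since $o_{i+1}$ is affine and vanishes at the far end, $o_{i+1}(p)\ge s$.

As all weights are at most $1$, Fact A applies to $o_i+\tau w_i$ and $o_{i+1}-\tau w_{i+1}$. It yields $c_i$ satisfying (2) with $v_i=o_i$. In particular, $c_io_i$ is nondecreasing.

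Every normal except possibly the first and last takes a value at least $s$ and a value at most $-s$, so its index is $s$-balanced. The two end indices add at most $2$ to each sum in (7). This proves (3).

**(b)** Take the $c_i$ of Lemma 2 and $\beta=s/2$. Since $P_i/Q_i$ is nondecreasing, the indices split into three consecutive intervals, any of which may be empty: those with $P_i/Q_i<\beta$, the balanced interval $I$, and those with $P_i/Q_i>1/\beta$.

Keep the $|I|+1$ reports lying between the first interval and the third. If the third begins at $k$, then (6) gives
$$\sum_{i\ge k}w_io_i(p)_-\le Q_k\sum_{i\ge k}a_i\le Q_k/P_k<\beta.$$
The positive parts over the first interval obey the same bound. Only one sum in (1) is nonzero, so restricting (1) to $I$ loses at most $s/2$ for any retained report. If $I$ is empty, we are done.

Otherwise, (7) gives (3) on $I$. Let $\tau=s/(4\Lambda^2)$, and let $i^*$ minimize $c_i$ on $I$. Define
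$$\xi_{i^*}=0,\qquad \xi_{i+1}-\xi_i=\tau(c_iw_i+c_{i+1}w_{i+1}),\qquad v_i=o_i+\xi_i/c_i.$$
Then (2) reduces to $c_io_i\le c_{i+1}o_{i+1}$.

The sequence $c_i$ is the maximum of a nondecreasing and a nonincreasing sequence. Hence $c_k\le\max(c_{i^*},c_i)=c_i$ for $k$ between $i^*$ and $i$, and so $|\xi_i|/c_i\le2\tau\Lambda\le1$. Thus $v_i\in[-2,2]^n$, and replacing $o_i$ by $v_i$ changes the restricted regret by at most $2\tau\Lambda^2=s/2$. ∎

### A.3 Proof of Proposition 4

**(a) Structure.** By (2), $\phi_i(p)>0$ implies $\phi_{i+1}(p)=1$. The sequence $(\phi_i(p))_i$ thus consists of zeros, at most one fractional entry, and then ones. Hence
$$\phi_i(p)=\Phi_i(Z(p)),\qquad\text{where }\Phi_i(z)=\chi\big((t_i-z)/w_i\big).\tag{8}$$
That is, $\phi_i(p)$ is the fraction of interval $i$ lying to the right of $Z(p)$.

The maximum defining $h_i(p)$ is attained uniquely at $\phi_i(p)$, and
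$$v_i(p)_+\le h_i(p)\le(v_i(p)+\tau w_i)_+.$$
With (2), this gives $c_ih_i\le c_{i+1}h_{i+1}$. Therefore $H_{i+1}-H_i=h_{i+1}-\kappa_ih_i\ge0$. The function $H_{i(z)}(p)-\theta_j(z)$ is then strictly increasing in $z$. It is negative for $z<U_j^+(p)$ and positive for $z>U_j^+(p)$.

If $0<z<Z(p)$ and $i=i(z)$, then $\phi_i(p)<1$ and $\phi_k(p)=0$ for $k<i$. Thus $h_k(p)=0$ for $k<i$, and $v_i(p)<\tau w_i$. It follows that $H_i(p)=h_i(p)\le\tau w_i<\theta_j(z)$. The mirror ladder has center $W-Z$, so
$$U_j^-(p)\le Z(p)\le U_j^+(p).\tag{9}$$
Finally, $H_i(p)\ge v_i(p)$ and $\theta_j\le\mu_j$ give
$$v_i(p)\ge\mu_j\ \Longrightarrow\ U_j^+(p)\le t_{i-1}.\tag{10}$$

**(b) Lipschitz bound.** Let $\omega=\max_i|v_i(p)-v_i(q)|$. Along the segment from $p$ to $q$, the center is continuous and piecewise affine. On each piece at most one $\phi_i$ varies, so $|Z(p)-Z(q)|\le\omega/(2\tau)=\omega/\mu_0$.

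Each $h_i$ changes by at most $\omega$, so by (3) each $H_i$ changes by at most $\Lambda\omega$. If $U_j^+(p)<z<z'<U_j^+(q)$, then
$$\theta_j(z)<H_{i(z)}(p)\le H_{i(z')}(q)+\Lambda\omega<\theta_j(z')+\Lambda\omega.$$
Hence $|U_j^+(p)-U_j^+(q)|\le2W\Lambda\omega/\mu_j\le2\Lambda^2\omega/\mu_j$. The same holds for $U_j^-$. Multiplying by the weights in step 5 and summing proves (4).

**(c) Regret bound.** Fix $p$ and $z\in[0,W]$, and let $r=1+\#\{i:\bar t_i<z\}$. Consider $i<r$ with $x=v_i(p)>0$. Since $x\le2=\mu_J$ and $\mu_1\ge\tau w_i$,
$$x\le\mu_1\min\Big(\frac x{\tau w_i},1\Big)+\sum_{j=1}^{J-1}\mu_{j+1}\mathbb 1[x\ge\mu_j].$$

Consider the half-interval $[t_{i-1},\bar t_i]$, which lies to the left of $z$. By (8), its part to the right of $Z(p)$ has length
$$w_i\big(\phi_i(p)-\tfrac12\big)=\frac{w_i}2\min\Big(\frac x{\tau w_i},1\Big).$$
If $x\ge\mu_j$, then by (10) the whole half-interval lies to the right of $U_j^+(p)$. These half-intervals are disjoint, so
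$$\sum_{i<r}w_iv_i(p)_+\le2\mu_1(z-Z(p))_++\sum_{j=1}^{J-1}2\mu_{j+1}(z-U_j^+(p))_+.$$
The mirror argument applies to $i\ge r$, where $\bar t_i\ge z$. Together they give $\rho(r,p)\le\frac12B(z,\Gamma(p))$.

The function $B$ is $1$-Lipschitz in $u$, and (9) gives $B(Z(p),\Gamma(p))=0$. With $e=\|u-\Gamma(p)\|$, we obtain
$$B(z(u),\Gamma(p))\le B(z(u),u)+e\le B(Z(p),u)+e\le2e.$$
Thus $\rho(\psi(u),p)\le e$.

**(d) Elicitability.** It suffices to elicit the unweighted coordinates. First restrict reports $(z_0,(z_j^+,z_j^-)_j)$ to the box $[0,W]^{2J-1}$. Define
$$\hat h_k(z_0,y)=\Phi_k(z_0)v_{k,y}+\tau w_k\Phi_k(z_0)(1-\Phi_k(z_0)),\qquad
\hat H_i=\hat h_i+\sum_{k<i}(1-\kappa_k)\hat h_k.$$
Then $\mathbb E_p\hat h_k(z_0,Y)\le h_k(p)$, with equality exactly when $\Phi_k(z_0)=\phi_k(p)$. By (8) and the identity $z_0=\sum_kw_k(1-\Phi_k(z_0))$, equality holds for all $k$ exactly when $z_0=Z(p)$. Set
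$$L^+=-\sum_k\hat h_k(z_0,y)+\sum_{j=1}^{J-1}\int_{z_j^+}^W\big(\theta_j(z)-\hat H_{i(z)}(z_0,y)\big)\,dz.$$
Every $\hat h_k$ has a strictly negative total coefficient in $L^+$. Therefore
$$\mathbb E_pL^+\ge-\sum_kh_k(p)+\sum_{j=1}^{J-1}\int_{z_j^+}^W\big(\theta_j(z)-H_{i(z)}(p)\big)\,dz,$$
with equality exactly when $z_0=Z(p)$. By part (a), the $j$th integral is uniquely minimized at $z_j^+=U_j^+(p)$.

Let $L^-$ be the same loss for the mirror ladder, evaluated at $W-z_0$ and $W-z_j^-$. It is uniquely minimized at the same $z_0$ and at $z_j^-=U_j^-(p)$. So $L^++L^-$ has the required unique minimizer on the box.

For a report outside the box, evaluate this loss at the nearest point of the box and add the distance to the box. Adding a constant makes the resulting continuous loss nonnegative. ∎

### A.4 Proof of Proposition 5

Put $\alpha=1/(2(d+1))$. We use only one feature of the loss. For each $-J'\le i\le J$, there is a set $A_i$ of reports such that
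$$\operatorname{reg}(r,p)\ge\alpha\,x_i(p)_-\quad(r\in A_i),\qquad
\operatorname{reg}(r,p)\ge\alpha\,x_i(p)_+\quad(r\notin A_i).\tag{11}$$
For the tilted median, this follows from (1) with $A_i=\{r:r\le i\}$.

For $\ell^{\rm med}$, restrict to distributions on $d+2$ labels $y_{-J'}<\dots<y_{J+1}$ with spacing $\lfloor(n-1)/(d+1)\rfloor\ge\alpha(n-1)$, and identify $y_i$ with $i$ in the definition of $x_i$. The expected loss is convex in $r$ and has slope $2x_i(p)/(n-1)$ on $[y_i,y_{i+1}]$. So (11) holds with $A_i=\{r:r\le(y_i+y_{i+1})/2\}$.

**A box of distributions.** Set $\sigma=2s/\alpha$ and $R=(8\sigma)^{-1/J}$. Since $d+1\le2J+1\le3^J$, we have $R\ge s^{-1/J}/96>2$. Consider the $(d+1)$-dimensional box
$$x_0\in[-\sigma,\sigma],\qquad \operatorname{sign}(i)\,x_i\in[2\sigma R^{|i|-1},\,\sigma R^{|i|}]\quad(i\ne0).$$
Throughout it, $x_{i+1}-x_i\ge\sigma\ge\delta$ and $|x_i|\le1/8$. Thus
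$$\Pr[Y\le i]=x_i+\tfrac12-i\delta$$
defines a distribution, continuously in $x$, whose first and last labels each have mass at least $3/8$.

By Fact B, there are distributions $p,q$ on opposite facets with $\Gamma(p)=\Gamma(q)$. Let $i$ be the coordinate defining these facets.

If $i=0$, then (11) gives the report $\psi(\Gamma(p))$ regret at least $\alpha\sigma=2s>\eta$ at $p$ or at $q$. This contradicts faithfulness.

Suppose $i>0$, and name the points so that $x_i(p)=\sigma R^i$ and $x_i(q)=2\sigma R^{i-1}$. Form $q'$ from $q$ by moving mass $T=3\sigma R^{i-1}$ from the first label to the last. Then $s\le T\le3/16$ and $x_i(q')\le-\sigma$.

The report $r=\psi(\Gamma(q'))$ has regret at most $\eta<\alpha\sigma$ at $q'$, so $r\notin A_i$. Applying faithfulness at $p$ with $u=\Gamma(q')$ gives
$$\|\Gamma(q')-\Gamma(q)\|=\|\Gamma(q')-\Gamma(p)\|\ge\alpha\sigma R^i-\eta\ge\frac{\alpha\sigma R^i}2=\frac{\alpha R}{12}\,\|q'-q\|_1.$$
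Finally, $\alpha R/12\ge s^{-1/J}/(2304(d+1))\ge\underline K$.

The case $i<0$ is symmetric, with mass moved from the last label to the first. ∎

### A.5 Proof of Proposition 7

The labels are points of $\mathbb R^{d+1}$. They are the vertices of the box $C=[-\delta,\delta]\times[2\delta,1]^d$, together with points $y^{(k)}$ for $2\le k\le d+1$, where $y^{(k)}$ has $k$th coordinate $-1/2$ and all other coordinates $1$. The reports are $0,\dots,d+1$, with
$$\ell(0,y)=\tfrac12,\qquad\ell(k,y)=\tfrac12(1+y_k)\quad(k\ge1).$$

Write $x(p)=\mathbb E_pY$. Every label has $y_k+y_l\ge\delta$ for $k\ne l$, so $x_k(p)+x_l(p)\ge\delta$. Report $k\ge1$ is therefore uniquely optimal when $x_k(p)<0$, and report $0$ is uniquely optimal when all coordinates are positive. The only ties are between $0$ and a single $k$, on $\{p:x_k(p)=0\}$. Since all $|y_k|\le1$, these boundaries satisfy the gap inequality.

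Let $\Gamma$ be $0$-faithful and $K$-Lipschitz. Map each $x\in C$ to the product distribution on the vertices of $C$ with mean $x$. By Fact B, there are $p,q$ on opposite facets with $\Gamma(p)=\Gamma(q)$. These facets cannot be $x_1=\pm\delta$, which have different unique optimal reports. Hence we may assume $x_k(p)=1$ and $x_k(q)=2\delta$ for some $k\ge2$.

Let $q'$ mix $q$, with weight $1-4\delta$, and the point mass on $y^{(k)}$, with weight $4\delta$. Then $x_k(q')=-8\delta^2<0$, so $\psi(\Gamma(q'))=k$. Faithfulness at $p$ now gives
$$\tfrac12\le\operatorname{reg}(k,p)\le\|\Gamma(q')-\Gamma(p)\|=\|\Gamma(q')-\Gamma(q)\|\le8\delta K.$$
Thus $K\ge1/(16\delta)$. ∎
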